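# Optimal Energy Trading With Many Rate-Limited Load Queues Is Undecidable, and PSPACE-Complete at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Lyapunov optimization lets an end-user with renewable generation and flexible loads approach the best long-term trading profit as the permitted delay and the battery grow. This article asks whether the best profit can be computed when those parameters are prescribed. We study divisible loads in parallel queues, each with a service-rate limit, and prove that in general it cannot. Whether a given average profit is attainable is undecidable. This holds with a constant tariff, no battery, a delay bound of one slot, a fixed (large) number of queues, and inputs that are i.i.d. over slots with an explicitly listed finite distribution. When the number of queues may grow and the data are polynomially bounded, finding the optimal profit to inverse-polynomial additive accuracy is PSPACE-complete, with or without a battery. Consequently, polynomial-size controllers cannot always reach that accuracy unless PSPACE = MA. The results are worst-case, use correlation among the inputs within a slot, and do not cover a single queue.

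**INDEX TERMS** Smart grid, energy trading, load scheduling, Lyapunov optimization, undecidability, computational complexity.

## I. INTRODUCTION

An end-user who sells electricity for less than its purchase price gains by matching flexible loads to local renewable supply. Liu *et al.* [1] formulate this task as maximizing long-term average profit with a demand queue, a battery and two-way trading. Their Lyapunov algorithm is stated to be within $O(1/V)$ of the optimum, with delay and battery capacity of order $V$.

In practice the user prescribes the delay, so $V$ cannot be increased at will. The quantity of interest is then the best profit under the prescribed delay. Section V-C of [1] identifies this stronger problem. It sets dynamic programming aside because of the curse of dimensionality in systems with many queues, and notes that the Lyapunov method extends easily to such systems.

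This leaves open whether the difficulty belongs to dynamic programming or to the problem. There are reasons to hope for a better method. Energy is divisible, the profit is concave, the constraints are linear, and the state is fully observed. The queues interact through a single energy balance. Without delay bounds, the optimal profit for i.i.d. inputs is the value of a small linear program.

We show that the difficulty belongs to the problem. Call an instance *elementary* if it has a constant tariff, no battery, a common rate limit, and a delay bound of one slot. Inputs are always i.i.d. over slots with a known finite distribution. The contributions are as follows.

- It is undecidable whether an elementary instance can attain a given average profit. The number of queues can be fixed, and only one arrival vector in the distribution needs to vary.
- With a growing number of queues and polynomially bounded data, approximation to inverse-polynomial additive error is PSPACE-hard for elementary instances. We give a matching polynomial-space algorithm that also allows random prices, a battery and longer delays.
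- On some elementary instance, no bounded piecewise-polynomial Lyapunov function certifies the optimal profit. Unless PSPACE = MA, polynomial-size near-optimal controllers do not always exist, however much offline training is allowed.

The main device is that a queue receiving demand at exactly its rate limit cannot reduce its backlog. It therefore stores a real number indefinitely, although no demand waits more than one slot. We show that i.i.d. inputs can make it optimal to compute with these numbers.

Section II reviews earlier work. Sections III and IV give the model and the computational problems. Section V contains the construction and the main theorem. Section VI derives consequences for controller design, and Section VII concludes.

## II. RELATED WORK

Work on algorithms falls into two groups. The first uses drift-plus-penalty control [2] for storage and delay-tolerant demand [1], [3], [4]. It needs no statistics, but its guaranteed gap closes only as the buffers grow. The second approximates the optimal causal policy itself. There are fully polynomial schemes for convex problems with a scalar state [5], and polynomial iteration bounds in fixed state dimension [6]. In high dimension, the simulation methods of [7]–[9] are efficient at fixed accuracy, but their bounds are exponential in a power of the inverse accuracy.

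The known lower bounds concern different models. Deterministic charge scheduling with all-or-nothing rewards is NP-hard [10]. Papadimitriou and Tsitsiklis [11], the closest precedent, prove EXP-completeness for closed multiclass queueing networks and PSPACE-hardness for restless bandits. PSPACE-hardness of approximation is known for several stochastic problems with discrete decisions [12], [13]. Two-stage stochastic linear programming is #P-hard at high accuracy [14], [15], while the multistage PSPACE-hardness proof in [14] lets the probabilities depend on the decisions. Undecidability is known for stability of queueing networks under prescribed policies [16], for products of matrices [17], and for partially observed control [18].

**TABLE 1.** Comparison of lower bounds.

| Reference | Result | Setting |
|---|---|---|
| [11] | EXP-complete | Discrete jobs in closed networks |
| [12], [13] | PSPACE-hard to approximate | Discrete decisions |
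| [14] | PSPACE-hard | Decision-dependent probabilities |
| [16] | Undecidable | Stability of a prescribed policy |
| [18] | Undecidable | Partial observation |
| This article | Undecidable; PSPACE-complete at inverse-polynomial accuracy | Convex, fully observed parallel queues with i.i.d. inputs |

We borrow two tools. The first is the undecidability of emptiness for probabilistic automata [19], also used in [17], [18], in the fixed-automaton form of Rote [20]. The second is the interactive proof for PSPACE [21], [22], in Shen's form [23]. Interactive proofs were used to rule out compact policies for factored Markov decision processes in [24]. What is new here is the realization of these computations by divisible loads under i.i.d. inputs.

## III. SYSTEM MODEL

We use the model of [1] with $K$ first-in first-out queues. In slot $t=1,2,\dots$, the controller observes the price $p(t)$, the renewable supply $e(t)$, and the demands $a(t)=(a_1(t),\dots,a_K(t))$. These nonnegative vectors are i.i.d. over slots. Their distribution is given as a finite list of rational vectors with rational probabilities.

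Queue $i$ has an integer delay bound $D_i\ge0$ and a rate limit $d_i^{\max}$, with $a_i(t)\le d_i^{\max}$ as in [1]. Demand arriving in slot $t$ must be served during slots $t,\dots,t+D_i$. The service $d_i(t)$ and the end-of-slot backlog $Q_i(t)$ thus satisfy

$$Q_i(t)=Q_i(t-1)+a_i(t)-d_i(t),\qquad 0\le d_i(t)\le d_i^{\max},\tag{1}$$

$$0\le Q_i(t)\le W_i(t):=\sum_{\tau=t-D_i+1}^{t}a_i(\tau).\tag{2}$$

The battery level obeys

$$B(t)=B(t-1)-b(t),\qquad |b(t)|\le b_{\max},\qquad 0\le B(t)\le B_{\max}.\tag{3}$$

The net purchase is $s(t)=\sum_i d_i(t)-e(t)-b(t)$. Energy is sold at price $\beta p(t)$, where $\beta\in(0,1)$ is any fixed rational. The profit in slot $t$ is

$$u(t)=\beta p(t)s(t)^- -p(t)s(t)^+,\tag{4}$$

where $s^\pm=\max\{\pm s,0\}$. All parameters are rational. The system starts empty, with no earlier arrivals. A policy may use the entire observed history and independent randomness.

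In [1], an arrival joins the backlog after the current decision. Our lower bounds also hold under that convention. One can replace $e(t)$ by its maximum $e_{\max}$ and add an inflexible load $e_{\max}-e(t)$. In our constructions only the arrivals are then random, and their index can be shifted by one slot.

## IV. PROBLEM FORMULATION

**Problem One:** Find

$$C^*=\sup\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T E\,u(t),$$

where the supremum is over policies satisfying (1)–(3).

Its exact and approximate decision versions are the following.

**Problem Two:** Given an instance and a rational $\theta$, decide whether $C^*\ge\theta$.

**Problem Three:** Given also a rational $\varepsilon>0$, distinguish $C^*\ge\theta$ from $C^*\le\theta-\varepsilon$.

Let $N$ be the description length of the input plus the magnitude of its largest number. Complexity for Problem Three is measured in $N+1/\varepsilon$. Hardness therefore cannot come from exponentially large data or exponentially fine accuracy.

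Let $V_H$ be the optimal expected total profit over $H$ slots from the empty state. Let $p_{\max}$ be the largest price, and set

$$\Gamma=p_{\max}\Big(2\sum_iD_id_i^{\max}+B_{\max}\Big).$$

**Lemma 1:** From any feasible initial condition, the optimal $H$-slot profit is within $\Gamma$ of $V_H$. Moreover,

$$|C^*-V_H/H|\le\Gamma/H,\tag{5}$$

and $C^*$ can be computed to error $\varepsilon$ in space polynomial in $N+1/\varepsilon$.

*Proof:* See Appendix A.

For the lower bounds we use elementary instances, with $p(t)=1$, $B_{\max}=0$, $D_i=1$ and $d_i^{\max}=M$. For a vector $y$, write $y(A)=\sum_{i\in A}y_i$, and write $|y|$ for the sum of all its entries. Under input $(a,e)$, the backlog can move from $y$ to $y'$ exactly when

$$(y_i+a_i-M)^+\le y_i'\le a_i\quad\text{for all }i.\tag{6}$$

The resulting purchase is

$$s=|y|-|y'|+|a|-e.\tag{7}$$

The profit equals $-\frac{1+\beta}{2}s-\frac{1-\beta}{2}|s|$. Since the backlog is bounded, the long-term mean of $s$ does not depend on the policy. Hence

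$$C^*=\frac{1+\beta}{2}E(e-|a|)-\frac{1-\beta}{2}J^*,\qquad J^*=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^TE|s(t)|.\tag{8}$$

## V. COMPLEXITY ANALYSIS

### A. LINEAR GAMES

A *linear game* consists of a dimension $m$, a finite alphabet $\Sigma$, a rational initial point $x_0\in[0,1]^m$, and a finite list $\mathcal L_r$ of inequalities for each $r\in\Sigma$. Each inequality has the form

$$c\cdot x+c'\cdot x'\le h,\qquad c,c'\in\{-1,0,1\}^m,\quad h\in\mathbb Q_{\ge0}.\tag{9}$$

In round $k$, a letter $r_k$ is drawn uniformly and independently. The player sees it and chooses $x_k\in[0,1]^m$. The aim is that $(x,x')=(x_{k-1},x_k)$ satisfy $\mathcal L_{r_k}$.

The game is *safe* if some strategy achieves this in every round for every sequence of letters. For a play of $n$ rounds, let $v\ge0$ be the largest amount by which a required inequality is violated. Let $v_n^*$ be the minimum of $Ev$ over strategies. The minimum exists because the $n$-round strategies form a finite-dimensional cube on which $Ev$ is continuous.

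### B. QUEUES AS MEMORY

We turn a linear game into an elementary instance. Put $M=2m$ and $G=4m$. Add a copy letter $*$, whose list $\mathcal L_*$ consists of the inequalities expressing $x=x'$.

There are $K=4m+|\Sigma|+1$ queues, divided into *groups*:

- Bank $X$ has $m$ pairs $(X_i^+,X_i^-)$. Each pair is a group of nominal mass $1$.
- Bank $Y$ likewise has $m$ pairs $(Y_i^+,Y_i^-)$.
- The selectors $S_r$, for $r\in\Sigma\cup\{*\}$, form one group of nominal mass $M$.

The backlog vector $y[x,x',r]$ places $(x_i,1-x_i)$ in the $i$th pair of $X$ and $(x_i',1-x_i')$ in the $i$th pair of $Y$. It places $M$ in $S_r$ and zero in the other selectors. Its total is $G$.

A *test* is a pair $(A,\ell)$, where $A$ is a set of queues. A backlog $y$ passes it if $y(A)\le\ell$. The list $\mathcal T$, in which repetitions are allowed, contains the following tests.

1. Each group, with $\ell$ equal to its nominal mass.
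2. One test for each $r\in\Sigma\cup\{*\}$ and each inequality (9) in $\mathcal L_r$. Its set contains $S_r$, the queues $X_i^{\pm}$ with $c_i=\pm1$, and the queues $Y_i^{\pm}$ with $c_i'=\pm1$. Its level $\ell$ is $M+h$ plus the number of coefficients equal to $-1$.
3. For each test $(A,\ell)$ above, the partner $(A^c,G)$.

Each queue belongs to exactly half of the tests. For a test of the second kind and $y=y[x,x',r']$,

$$y(A)-\ell=c\cdot x+c'\cdot x'-h-M\,1_{\{r'\ne r\}}.\tag{10}$$

Since $c\cdot x+c'\cdot x'\le M$, the vector $y[x,x',r']$ passes every test if and only if $(x,x')$ satisfies $\mathcal L_{r'}$.

Fix a rational $\rho\in(0,1/3)$. Table 2 defines the inputs.

**TABLE 2.** Input distribution. Unlisted arrivals are zero.

| Input | Arrivals $a$ | Supply $e$ | Probability |
|---|---|---|---|
| Letter $r\in\Sigma$ | $M$ on $X$ and $S_r$; $1$ on $Y$ | $\lvert a\rvert$ | $(1-3\rho)/(2\lvert\Sigma\rvert)$ |
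| Letter $*$ | $M$ on $Y$ and $S_*$; $1$ on $X$ | $\lvert a\rvert$ | $(1-3\rho)/2$ |
| Test $(A,\ell)$ | $M$ outside $A$ | $\lvert a\rvert+\ell$ | $2\rho/\lvert\mathcal T\rvert$ |
| Reset | $y[x_0,x_0,*]$ | $0$ | $\rho$ |

By (6), a queue with arrival $M$ is *held*: its backlog cannot decrease. A queue with arrival $0$ is emptied. A queue with arrival $1$ and backlog at most $1$ can take any new backlog in $[0,1]$. Each letter thus holds one bank and allows the other to be rewritten, as in a two-phase latch.

Let $\bar\ell$ be the average level in $\mathcal T$, and define

$$J_0=2\rho\bar\ell,\qquad \theta_0=\beta J_0-\tfrac12(1+\beta)\rho G.\tag{11}$$

With $y=Q(t-1)$ and $y'=Q(t)$, define the *excess* $\xi(t)=|s(t)|-\phi(t)$. Here $\phi(t)$ equals $0$ at a letter, $|y|$ at a reset, and $\ell-y(A)$ at a test.

**Lemma 2:** Under every policy,

$$\begin{aligned}\xi(t)&=\big||y'|-|y|\big|&&\text{at a letter},\\ \xi(t)&=G-|y'|\ge0&&\text{at a reset},\\ \xi(t)&\ge(y(A)-\ell)^+&&\text{at a test}.\end{aligned}\tag{12}$$

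Furthermore,

$$C^*=\theta_0-\frac{1-\beta}{2}\,\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\,\xi(t)\ \le\ \theta_0.\tag{13}$$

*Proof:* The first line of (12) follows from (7). At a reset, $|y'|\le G$ and $s=|y|+G-|y'|\ge0$, which gives the second line.

At a test, the queues outside $A$ are held, so $s\le y(A)-\ell$. Thus

$$|s|\ge(\ell-y(A))^+=\ell-y(A)+(y(A)-\ell)^+,$$

which gives the third line.

The current input is independent of $y$, and each queue lies in half of the tests. Therefore

$$E[\phi(t)\mid y]=\rho|y|+2\rho(\bar\ell-|y|/2)=J_0.$$

Substituting this and $E(e-|a|)=J_0-\rho G$ into (8) proves (13). ∎

### C. LOAD SCHEDULING ALGORITHM FOR A SAFE GAME

Suppose the game is safe. Let $x(w)$ be the point chosen by a safe strategy after the word $w$, with $x(\emptyset)=x_0$. Algorithm 1 keeps a word $w$ and a triple $(x,x',r)$. It treats the last letter of each run of letters from $\Sigma$ as one round of the game.

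**Algorithm 1** Scheduling with zero excess

Initialize $w=\emptyset$ and $(x,x',r)=(x_0,x_0,*)$. In each slot, act according to the input.

1. **Reset:** Reinitialize, and set $y'=a$.
2. **Test $(A,\ell)$:** Empty the queues in $A$ and keep all other backlogs unchanged.
3. **Letter $\sigma\in\Sigma$:** Set $x'=x(w\sigma)$ and $r=\sigma$. Keep bank $X$ unchanged. Split the current mass of the $i$th pair of $Y$ in proportions $(x_i',1-x_i')$. Move all selector mass to $S_\sigma$.
4. **Letter $*$:** If $r\ne *$, append $r$ to $w$. Set $x=x'$ and $r=*$. Keep bank $Y$ unchanged. Split the current mass of the $i$th pair of $X$ in proportions $(x_i,1-x_i)$. Move all selector mass to $S_*$.

The next lemma shows that this policy is optimal, and that any policy with profit close to $\theta_0$ must play the game well.

**Lemma 3:** If the game is safe, then $C^*=\theta_0$. For every game and every $n\ge1$,

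$$\theta_0-C^*\ \ge\ \frac{(1-\beta)\rho^2(1-3\rho)^{16n}}{26\,m^2|\mathcal T|}\;v_n^*.\tag{14}$$

*Proof:* See Appendix B.

### D. MAIN RESULT

It remains to construct hard games. We use the following result.

**Fact (Rote [20]):** There are a fixed finite family of rational row-stochastic matrices $(R_r)_{r\in\Sigma}$, a fixed rational acceptance vector $f$ with entries in $[0,1]$, and a fixed rational $\lambda\in(0,1)$ for which the following is undecidable. Given a rational probability row vector $\pi$, is there a word with $\pi R_{r_1}\cdots R_{r_n}f>\lambda$?

**Lemma 4:** From $\pi$ one can compute a linear game in which only $x_0$ depends on $\pi$, with the following properties. If no nonempty word exceeds $\lambda$, the game is safe. If a word of length $n\ge1$ exceeds $\lambda$, then $v_n^*>0$.

*Proof:* See Appendix C.

For approximation, a direct encoding of Boolean choices would fail, since the player may choose fractions. We instead let the player distribute mass over the possible messages of an interactive proof.

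**Lemma 5:** From a quantified Boolean formula one can construct, in polynomial time, a polynomially bounded integer $n$ and a linear game with $x_0\in\{0,1\}^m$ and all $h\in\{0,\dots,4\}$, with the following properties. If the formula is true, the game is safe. If it is false, then $v_n^*\ge1/(120n^3)$.

*Proof:* See Appendix D.

**Theorem 1:** For every fixed rational $\beta\in(0,1)$, the following hold.

(1). Problem Two is undecidable for elementary instances. It remains undecidable when the number of queues, the rate limit, the target profit and the input distribution are all fixed, except for the arrival vector of one input.

(2). Problem Three is PSPACE-complete. Hardness holds for elementary instances with a growing number of queues, polynomially bounded integer data, and probabilities with a polynomially bounded common denominator.

(3). The hardness in (2) persists when any fixed battery is added.

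*Proof:* (1). Apply the construction to Lemma 4 with $\rho=1/4$. By Lemma 3, $C^*\ge\theta_0$ exactly when no nonempty word exceeds $\lambda$. The empty word can be checked directly, so the Fact gives undecidability. The point $x_0$ enters only the reset arrivals, and $\theta_0$ does not depend on it.

(2). Membership follows from Lemma 1. For hardness, apply the construction to Lemma 5 with $\rho=1/(96n)$. Then $(1-3\rho)^{16n}\ge1/2$. A true formula gives $C^*=\theta_0$. A false formula gives $C^*\le\theta_0-\varepsilon$, where

$$\varepsilon=\frac{(1-\beta)\rho^2}{6240\,m^2|\mathcal T|\,n^3}.$$

All data, the common denominator of the probabilities, and $1/\varepsilon$ are polynomially bounded.

(3). Multiply all arrivals, supplies and rate limits by the least positive integer $\Lambda$ with $\Lambda\varepsilon\ge2b_{\max}$. This multiplies the optimal profit without a battery by $\Lambda$. Adding the battery raises it by an amount between $0$ and $b_{\max}$, because the profit is 1-Lipschitz in $s$. A gap of at least $\Lambda\varepsilon/2$ remains. ∎

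## VI. CONSEQUENCES FOR CONTROLLER DESIGN

For an elementary instance, call a bounded function $L:[0,M]^K\to\mathbb R$ a *drift certificate* for $\theta$ if

$$E\Big[\sup_{y'}\big\{u-L(y')+L(y)\big\}\Big]\ge\theta\quad\text{for every }y.\tag{15}$$

The expectation is over one input, the supremum is subject to (6), and $u$ is the resulting profit. Choosing near-maximizers and summing over slots shows that (15) implies $C^*\ge\theta$. Drift-plus-penalty analysis uses inequalities of this kind with quadratic $L$.

**Corollary 1:** There is an elementary instance whose optimal profit is rational and has no semialgebraic drift certificate. In particular, no function with finitely many polynomial pieces on semialgebraic regions is a certificate.

*Proof:* Consider the family in Theorem 1(1). By Lemma 1, the instances with $C^*<\theta_0$ are recursively enumerable. Hence those with $C^*=\theta_0$ are not.

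For a given bound on the size and degree of the description of $L$, the existence of a semialgebraic certificate for $\theta_0$ is a first-order sentence over the reals. It is decidable by Tarski's theorem. The instances having such a certificate are therefore recursively enumerable, and form a proper subset of those with $C^*=\theta_0$. ∎

A *circuit controller* is a Boolean circuit that maps its memory, the current input and fresh random bits to new memory and feasible decisions. Decisions are integer multiples of a rational unit, whose description counts toward the size. This includes finite-precision neural networks and optimization-based controllers with polynomial memory and polynomial work per slot.

**Corollary 2:** Suppose that, for every elementary instance and every $\varepsilon>0$, some circuit controller of size polynomial in $N+1/\varepsilon$ earns average profit at least $C^*-\varepsilon$. Then PSPACE equals the Merlin–Arthur class MA, and the polynomial hierarchy collapses.

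*Proof:* Given a formula, take the instance and the gap $\varepsilon$ from Theorem 1(2). Put $H=\lceil16\Gamma/\varepsilon\rceil$. A witness consists of a circuit, its memory and a feasible initial condition. The verifier repeatedly simulates $H$ slots, replacing any infeasible decision by the nearest feasible one.

If the formula is true, some polynomial-size controller earns at least $\theta_0-\varepsilon/8$ on average. Some configuration that it reaches therefore has expected $H$-slot profit at least $H(\theta_0-\varepsilon/4)$. This configuration has polynomial description length.

If the formula is false, Lemma 1 bounds the expected profit of every witness by $HC^*+2\Gamma\le H(\theta_0-7\varepsilon/8)$. Profits are polynomially bounded, so polynomially many simulations separate the two cases with high probability. Thus PSPACE is contained in MA, and the reverse inclusion is standard. ∎

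Finally, $V_H$ for an elementary instance is the value of a multistage stochastic linear program with randomness only in its right-hand sides. By (5), such programs are PSPACE-hard to approximate to inverse-polynomial additive error, with the number of stages given in unary. This holds with i.i.d., decision-independent noise of explicit finite support, in contrast to the construction in [14].

## VII. CONCLUSION

With many rate-limited queues and prescribed delays, the obstacle to optimal energy trading is not specific to dynamic programming. Under known i.i.d. inputs and one slot of delay, exact attainability of a profit is undecidable, and inverse-polynomial approximation is PSPACE-complete. This gives a worst-case justification for methods such as [1], which obtain simple control by letting the delay grow with the desired accuracy.

We have not tried to minimize the fixed number of queues in Theorem 1(1). The lower bounds do not settle the case of one queue and one battery, of arrivals independent across queues, or of a common delay bound greater than one.

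## APPENDIX A
## PROOF OF LEMMA 1

**Feasibility.** Constraint (2) requires

$$Q_i(t-1)+a_i(t)-W_i(t)\le d_i(t)\le Q_i(t-1)+a_i(t).$$

The lower endpoint is at most $a_i(t-D_i)\le d_i^{\max}$, and the upper endpoint is nonnegative. This interval therefore meets $[0,d_i^{\max}]$. For the battery, $b(t)=0$ is always feasible.

We will use twice the following observation. If two closed intervals intersect, the projection of a point of one onto the other lies in their intersection.

**Initial conditions.** An initial condition specifies past arrivals in $[0,d_i^{\max}]$, backlogs satisfying (2), and a battery level. Run any policy from one initial condition. From another, under the same future inputs, choose for each device the feasible decision nearest to that of the first system.

For queue $i$, the decisions differ by at most $D_id_i^{\max}$ in total during the first $D_i$ slots. Afterwards both systems have the same bounds (2). By the observation, the second system deviates only to clip its backlog to $[0,W_i(t)]$. Each such deviation reduces the absolute difference of the backlogs by the same amount. The later deviations therefore total at most $D_id_i^{\max}$.

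Likewise, the battery deviations total at most $B_{\max}$. The total profits thus differ by at most $\Gamma$. Applying this to consecutive blocks of $H$ slots proves (5).

**A penalized program.** Take $H$ polynomially large with $\Gamma/H\le\varepsilon/2$. Use the adapted levels $z(t)=(Q(t),B(t))$, $t\le H$, as variables. Their bounds are boxes determined by the inputs, and the decisions are affine functions of the levels.

Let $\Delta$ be the sum, over slots and devices, of the distances of the decisions from their rate intervals. Put

$$\Psi(z)=-\sum_{t\le H}u(t)+2Hp_{\max}\Delta.$$

This function is convex and piecewise linear.

Given $z$ in the boxes, construct a feasible process by choosing, in each slot and coordinate, the reachable feasible level nearest to $z(t)$. By the observation, the error in a coordinate grows by at most its current rate violation. Each $s(t)$ therefore changes by at most $2\Delta$, and the total profit changes by at most $2Hp_{\max}\Delta$. It follows that $-V_H=\min E\Psi(z)$ over the boxes.

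**Polynomial space.** Give adapted processes the inner product $E\sum_t z(t)\cdot z'(t)$. Projection onto the boxes is coordinatewise clipping. The slot-$t$ component of a subgradient of $E\Psi$ is the conditional expectation, given the first $t$ inputs, of the same component of a pathwise subgradient.

The diameter of the domain and the subgradient norms are at most a polynomially bounded number $R$. By the standard projected subgradient bound, the best of $j^2$ iterations with step $1/j$ is within $R^2/j$ of the minimum. Polynomially many iterations from $z=0$ therefore suffice.

To compute one entry of an iterate, enumerate all continuations of its input history and recursively compute the required entries of the preceding iterate. Pathwise subgradients can be chosen with entries that are integer combinations of the listed buying and selling prices. All iterates then have a common denominator of polynomial bit length.

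The recursion has polynomial depth and uses polynomial space per level. The objective of each iterate is evaluated by one more enumeration. ∎

## APPENDIX B
## PROOF OF LEMMA 3

**Safe games.** Algorithm 1 maintains $x=x(w)$. It also maintains $x'=x(wr)$ if $r\in\Sigma$, and $x'=x$ if $r=*$. Hence $(x,x')$ always satisfies $\mathcal L_r$.

The inequality $y\le y[x,x',r]$ holds initially and is preserved by each of the four cases. In particular, bank backlogs are at most $1$ and the selector mass is at most $M$, so every move satisfies (6). By (10), the backlog passes every test.

At a letter the total backlog is preserved. At a reset, $|y'|=G$. At a test, $s=y(A)-\ell\le0$. In each case $\xi=0$, and (13) gives $C^*=\theta_0$.

To prove (14), fix an arbitrary policy and put $H=16n$.

**Step 1: An auxiliary experiment.** Fix a slot $t$. Run the system normally before $t$ and supply a reset in slot $t$. Then supply $H$ independent inputs conditioned to be letters. Let $y^0,\dots,y^H$ be the backlogs at the ends of these $H+1$ slots. Define $\eta=\eta_1+\eta_2$, where

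$$\eta_1=G-|y^0|+\sum_{j=1}^H\big||y^j|-|y^{j-1}|\big|,\qquad \eta_2=\sum_{j=0}^H\sum_{(A,\ell)\in\mathcal T}(y^j(A)-\ell)^+.$$

In the actual system, the event that slot $t$ is a reset followed by $j$ letters has probability $\rho(1-3\rho)^j$. Conditional on it, the first $j+1$ backlogs have the same law as in the experiment, by causality. Each test then occurs next with probability $2\rho/|\mathcal T|$.

If slot $t$ is a reset, charge to $t$ the excess of that slot and of the uninterrupted letters following it. Also charge the excess of the next slot if it is a test. By (12), the expected charge is at least

$$\frac{2\rho^2(1-3\rho)^H}{|\mathcal T|}\,E\eta.\tag{16}$$

This bound uses only slots up to $t+H+1$, and no slot is charged twice. By (13), it now suffices to prove, for every $t$, that

$$E\eta\ge v_n^*/(26m^2).\tag{17}$$

**Step 2: Decoding the backlog.** At each $j$, the total backlog is within $\eta_1$ of $G$. The amounts by which groups exceed their nominal masses sum to at most $\eta_2$. Every group is therefore within $\eta$ of its nominal mass.

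Decode the banks as

$$\hat x_i^j=\min\{1,y^j(X_i^+)\},\qquad \check x_i^j=\min\{1,y^j(Y_i^+)\}.$$

Then $y^j(X_i^+)\ge\hat x_i^j$ and $y^j(X_i^-)\ge1-\hat x_i^j-\eta$, and similarly for $Y$.

If the letter at step $j$ is $r$, all selectors other than $S_r$ are empty. Hence $y^j(S_r)\ge M-\eta$. Each test is exceeded by at most $\eta$, so every inequality in $\mathcal L_r$ satisfies

$$c\cdot\hat x^j+c'\cdot\check x^j-h\le(2m+2)\eta.\tag{18}$$

While a bank is held, both backlogs in each pair are nondecreasing and their sum stays within $\eta$ of $1$. Each decoded coordinate therefore changes by at most $2\eta$ over the whole holding period.

Finally, $y^0\le y[x_0,x_0,*]$ with total shortfall at most $\eta$. Both banks thus initially decode to within $\eta$ of $x_0$ in each coordinate.

**Step 3: Extracting a strategy.** Divide the $H$ letters into $8n$ consecutive pairs. Each pair consists of a letter from $\Sigma$ followed by $*$ with probability $1/4$, independently. By Chebyshev's inequality, fewer than $n$ pairs have this form with probability at most $1.5n/(n+1)^2<1/2$. With probability at least $1/2$, there are therefore at least $n$ maximal runs of letters from $\Sigma$.

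Condition on such a pattern of positions of $*$. Let $j_k$ be the last position of the $k$th run, and let $r_k$ be its letter. Condition also on all letters other than $r_1,\dots,r_n$, on the history before $t$, and on the policy's randomness.

The letters $r_1,\dots,r_n$ remain independent and uniform. The point $x_k:=\check x^{j_k}$ depends only on $r_1,\dots,r_k$. These points therefore define a strategy in the game.

Between positions $j_{k-1}$ and $j_k$, bank $Y$ is first held during a run of $*$. At the end of that run, the two decoded banks agree within $(2m+2)\eta$ by (18). Bank $X$ is then held until $j_k$. Consequently,

$$\|\hat x^{j_k}-x_{k-1}\|_\infty\le(2m+7)\eta.$$

This includes the initial error $\eta$ when $k=1$. If no $*$ precedes the first run, the error for $k=1$ is at most $3\eta$.

Combining this with (18), the violation of the extracted play satisfies

$$v\le(2m+2)\eta+m(2m+7)\eta\le13m^2\eta.$$

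Its conditional expectation is at least $v_n^*$. Averaging proves (17). ∎

## APPENDIX C
## PROOF OF LEMMA 4

Let $q$ be a common denominator of the entries of all $R_r$ and $R_rf$. The game has a coordinate $\mu_i$ for each automaton state. It also has coordinates $w_{i,l}$ and $\tilde w_{i,l}$ for $0\le l\le\lfloor\log_2q\rfloor$. Initially $\mu=\pi$, and the other coordinates are zero.

Primes denote coordinates of the new point. For an integer $0\le j\le q$, let $w_i'[j]$ be the sum of $w'_{i,l}$ over the positions $l$ of the ones in the binary expansion of $j$. The list $\mathcal L_r$ expresses, for all valid indices,

$$\tilde w'_{i,l}=w'_{i,l},\qquad w'_{i,l+1}=w'_{i,l}+\tilde w'_{i,l},\qquad w_i'[q]=\mu_i,$$

$$\mu_j'=\sum_iw_i'[qR_r(i,j)],\qquad \sum_iw_i'[q(R_rf)_i]\le\lambda.$$

Each equality is a pair of inequalities of the form (9).

The first line forces $w'_{i,l}=\tilde w'_{i,l}=2^l\mu_i/q$, which lies in $[0,1]$. The second line then says that $\mu'=\mu R_r$ and $\mu R_rf\le\lambda$. Thus exactly one play satisfies the equalities along each word, and it follows the state distribution of the automaton.

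If no nonempty word exceeds $\lambda$, this play is safe. If a word of length $n$ exceeds $\lambda$, every strategy has positive violation on that word. The word has positive probability and the minimum defining $v_n^*$ is attained, so $v_n^*>0$. ∎

## APPENDIX D
## PROOF OF LEMMA 5

**Step 1: Arithmetization.** This step follows [22], [23]. We may assume that the formula is in prenex conjunctive normal form, with at most three literals per clause and at most three occurrences of each variable. To obtain the last property, replace each occurrence by a new innermost existential variable, and join the copies to the original by a cycle of implications.

Represent literals by $z_i$ or $1-z_i$. Represent a clause by $C=1-\prod(1-\text{literal})$. Starting from the constant polynomial $1$, multiply by the clause polynomials one at a time.

Next, process the quantifiers from the innermost outwards. Before each quantifier, linearize the remaining variables one at a time by

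$$P\mapsto(1-z_i)P|_{z_i=0}+z_iP|_{z_i=1}.$$

Then eliminate the quantified variable. Use the product of the two restrictions for $\forall$, and one minus the product of their complements for $\exists$.

Number the resulting polynomials in reverse order as $P_n=1,\dots,P_0$. The number $n$ of operations is polynomial, and $P_0$ is the truth value of the formula. Every $P_k$ has degree at most three in each variable. For the clause products this follows from the occurrence bound. Afterwards, linearization preserves the bound, and quantifiers are applied only to multilinear polynomials.

Work over the field $\mathbb F$ of prime order $q$, where $6n\le q\le12n$. Let $i(k)$ be the variable treated by the operation taking $P_k$ to $P_{k-1}$. For a clause multiplication, use a dummy variable that occurs nowhere.

Given a point $z$, let $g$ be the univariate polynomial obtained from $P_k$ by fixing every coordinate except $i(k)$ as in $z$. Then $P_{k-1}(z)=\gamma_k(g,z)$, where $\gamma_k$ is one of

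$$C(z)g(0),\qquad (1-z_{i(k)})g(0)+z_{i(k)}g(1),\qquad g(0)g(1),\qquad 1-(1-g(0))(1-g(1)).$$

Each expression reads at most three coordinates of $z$.

Take $\Sigma=\mathbb F$. Set $z^1=0$. For $k\ge2$, obtain $z^k$ from $z^{k-1}$ by setting coordinate $i(k-1)$ to $r_k$. Let $g_k^*$ be the above restriction of $P_k$ at $z^k$, and let $g_0^*$ be the constant $P_0$. Then $g_k^*$ depends only on $r_1,\dots,r_k$, the polynomial $g_n^*$ is the constant $1$, and

$$g_{k-1}^*(r_k)=\gamma_k(g_k^*,z^k),\qquad 1\le k\le n.\tag{19}$$

The map $\gamma_k(\cdot,z^k)$ depends only on the letters at a predetermined set $I_k\subseteq\{1,\dots,k\}$ of at most three positions. Write it as $\gamma_k(\cdot\,;\alpha)$ when those letters are $\alpha\in\mathbb F^{I_k}$.

**Step 2: The game.** There are three kinds of coordinates:

- clock coordinates $\kappa_k$, for $1\le k\le n$;
- memory coordinates $\mu_{j,\sigma}$, for $1\le j\le n$ and $\sigma\in\mathbb F$;
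- message coordinates $\tau_g$, for the $q^4$ polynomials $g$ of degree at most three.

Initially $\kappa_1=1$ and $\tau_{\mathbf 1}=1$, where $\mathbf 1$ is the constant polynomial $1$. All other coordinates are zero.

The list $\mathcal L_r$ contains, for all valid indices,

$$\kappa'_{k+1}\ge\kappa_k,\qquad \mu'_{k,r}\ge\kappa_k,\qquad \mu'_{j,\sigma}\ge\mu_{j,\sigma}.\tag{20}$$

For every $k$, $\alpha\in\mathbb F^{I_k}$ and $\sigma\in\mathbb F$, it contains

$$\sum_{g:\,g(r)=\sigma}\tau_g-\sum_{g:\,\gamma_k(g;\alpha)=\sigma}\tau_g'\ \le\ (1-\kappa_k)+\sum_{j\in I_k}(1-\mu'_{j,\alpha_j}).\tag{21}$$

Finally, it contains

$$\sum_{g\ne\mathbf 1}\tau_g'\le1-\kappa_n.\tag{22}$$

These inequalities have the form (9) with $h\in\{0,\dots,4\}$. They can be listed in polynomial time, since they involve only the maps $\gamma_k$ and not the polynomials $P_k$.

**Step 3: True formulas.** Here $g_0^*=\mathbf 1$. After round $k\le n$, set the following coordinates to one: $\tau_{g_k^*}$, the coordinates $\mu_{j,r_j}$ for $j\le k$, and $\kappa_{k+1}$ if $k<n$. Set all others to zero. After round $n$, keep the point unchanged.

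Constraints (20) and (22) hold. The right side of (21) is zero only in round $k$ with $\alpha$ equal to the actual letters. In that case the left side is zero by (19). Otherwise the right side is at least one and the left side is at most one. The game is safe.

**Step 4: False formulas.** Fix any strategy, with violation $v$ over $n$ rounds. By induction from (20), in round $k$,

$$\kappa_k\ge1-(k-1)v,\qquad \mu'_{j,r_j}\ge1-kv\quad(j\le k).$$

For the actual letters $\alpha$, the left side of (21) is therefore at most $v+(k-1)v+3kv\le4nv$.

Let $\tau_g^k$ denote the message coordinates after round $k$. Define the mass on incorrect messages by

$$F_k=\sum_{g\ne g_k^*}\tau_g^k.$$

Since the formula is false, $F_0=1$. Sum (21) over all $\sigma\ne g_{k-1}^*(r_k)$. By (19), the coordinate $\tau'_{g_k^*}$ does not occur in this sum. Hence

$$\sum_{g:\,g(r_k)\ne g_{k-1}^*(r_k)}\tau_g^{k-1}\le F_k+4nqv.$$

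Both $\tau^{k-1}$ and $g_{k-1}^*$ are determined before $r_k$ is drawn. Distinct polynomials of degree at most three agree at no more than three points. Taking expectations gives

$$EF_k\ge(1-3/q)\,EF_{k-1}-4nq\,Ev.$$

Since $(1-3/q)^n\ge1/2$, it follows that $EF_n\ge1/2-4n^2q\,Ev$. On the other hand, (22) gives $F_n\le nv$. Therefore

$$Ev\ge\frac1{10n^2q}\ge\frac1{120n^3}.\qquad∎$$
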